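# Price-Increasing Entry in the Stochastic Multiple-Leader Stackelberg Model: Examples, Sharp Bounds, and a Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the numerical study of their stochastic multiple-leader Stackelberg model, DeMiguel and Xu (2009) find that additional followers lower the expected price. We determine how far this finding extends. Suppose that the hypotheses of their existence theorem hold before and after the entry of $K$ followers, and that prices before entry are nonnegative. We show that entry can raise the expected price, and that the supremum of the ratio of the new to the old expected price is exactly $1+\sqrt{K/(K+1)}$. With linear demand, quadratic follower costs, and scenarios ordered as in their paper, the supremum is $3/2$. For this class, and for concave demand, we find the exact constant for every number of leaders. Finally, for linear demand with a bounded additive shock that has a density, follower entry is guaranteed not to raise the expected price if and only if the distribution function of the shock is log-concave.

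*Subject classifications:* noncooperative games; Stackelberg game; entry; comparative statics; worst-case bounds.

## 1. Introduction

We consider a market in which $M$ leaders commit to supply quantities while demand is still uncertain. After demand is revealed, $N$ followers compete in quantities. An equilibrium of this game is the stochastic multiple-leader Stackelberg-Nash-Cournot (SMS) equilibrium of DeMiguel and Xu (2009). We ask what happens to it when $K$ more followers join the market.

DeMiguel and Xu study this question numerically for a telecommunication market. In their instances, additional followers lower the expected price and the profits of the leaders, and they raise consumer surplus. Followers also have a stronger effect on the price than leaders do. The authors present this comparison of the two kinds of entry as something that earlier models could not support.

One might expect these findings to follow from the assumptions that make the model well posed. For leader entry, the price indeed cannot rise. For follower entry, we show that the expected price can almost double. A new follower lowers the price at every fixed level of leader supply, but it can also make the expected price more sensitive to that supply. The leaders may then withdraw more than the new follower adds.

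The model descends from Sherali et al. (1983), Sherali (1984), De Wolf and Smeers (1997), and Xu (2005). Later work on stochastic multiple-leader games includes existence results (Mallozzi and Messalli 2017) and algorithms (Xiao 2026). In deterministic Cournot markets, entry lowers the price under standard conditions (Frank 1965, Amir and Lambson 2000). Known exceptions use scale economies (Amir and Lambson 2000), changes of technology (Bacchiega and Garella 2007), or product differentiation (Chen and Riordan 2008). Mukherjee and Zhao (2009) show that follower entry can benefit the more efficient of two asymmetric leaders, and Cai et al. (2020) show that forward contracting by followers can reduce efficiency.

Two other papers are close to ours in spirit. Earle et al. (2007) show that demand uncertainty can reverse the comparative statics of a price cap. In our linear examples, a large group of followers acts much like such a cap. Harks and von Falkenhausen (2013) propose bounding the worst-case size of an oligopoly paradox, and do so for price shocks in multimarket Cournot games. We adopt their point of view. We know of no earlier example of, or bound on, price-increasing follower entry in the SMS model.

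We make three contributions. The first is to find the exact worst case. For $\Gamma>0$, let $r_M(\Gamma)$ be the positive root of
$$(M+1)r^2+\Gamma r-M\Gamma=0. \tag{1}$$
This root increases to $\sqrt\Gamma$ as $M\to\infty$. Put $\Gamma_K=K/(K+1)$. Under the existence hypotheses of DeMiguel and Xu, and with nonnegative prices before entry, the suprema of the relative increase in the expected price are as follows. The number $N$ is unrestricted.

| Class of markets | Fixed $M$ | All $M$ |
|---|---|---|
| General demand | between $r_M(\Gamma_K)$ and $\sqrt{\Gamma_K}$ | $\sqrt{\Gamma_K}$ |
| Concave demand | $r_M(\Gamma_K)$ | $\sqrt{\Gamma_K}$ |
| Linear demand, ordered scenarios, quadratic follower costs | $r_M(1/4)$ | $1/2$ |

The examples that approach these constants have identical leaders, constant marginal costs, and unique equilibria.

Second, with concave demand and identical leaders of constant marginal cost, follower entry multiplies leader profit by at most $(M+1)^2/(4M)$. A single new follower in a linear market can come arbitrarily close to this factor.

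Third, for linear demand with a bounded additive shock that has a density, we characterize the distributions under which follower entry never raises the expected price and never lowers expected consumer surplus.

Section 2 describes the model. Section 3 studies the slope of the expected price. Section 4 proves the bounds and their sharpness, and §5 gives the characterization. Section 6 returns to the telecommunication study, and §7 concludes.

## 2. The Model and Preliminary Results

### 2.1. The Model

The inverse demand is $p(q,\xi)$, where $q$ is total supply and $\xi$ is a real random variable with support $\mathcal T$. Primes on $p$ denote derivatives in $q$. Leader $i$ has cost $C_i$ and follower $j$ has cost $c_j$. There are $M\ge1$ leaders, $N\ge0$ *old* followers, and $K\ge1$ *new* followers. The index $s=0$ refers to the market without the new followers, and $s=1$ to the market with them.

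Given aggregate leader supply $X$ and scenario $t$, the followers play a Cournot game. Let $Y_s(X,t)$ be their aggregate equilibrium supply, and let $Z(X,t)$ be the part of $Y_1(X,t)$ supplied by the new followers. Define
$$Q_s(X,t)=X+Y_s(X,t),\qquad \pi_s(X,t)=p(Q_s(X,t),t),\qquad P_s(X)=\mathbb E\,\pi_s(X,\xi).$$
An SMS equilibrium is a pure Nash equilibrium of the game in which leader $i$ chooses $x_i\ge0$ and earns $x_iP_s(X)-C_i(x_i)$, where $X=\sum_i x_i$.

We compare an arbitrary equilibrium $x^0$ before entry with an arbitrary equilibrium $x^1$ after entry. Their aggregate supplies are $X_0$ and $X_1$. We write
$$p_s(t)=\pi_s(X_s,t),\qquad P_s^*=P_s(X_s).$$

### 2.2. Assumptions and Preliminary Results

**ASSUMPTION 2.1.**

(i) *All cost functions are twice continuously differentiable, nondecreasing, and convex.*

(ii) *For each $t\in\mathcal T$, $p(\cdot,t)$ is twice continuously differentiable, with $p'<0$ and $p'+qp''\le0$ for $q\ge0$.*

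(iii) *For $s=0,1$, $Y_s(\cdot,t)$ is convex for each $t\in\mathcal T$, and $\pi_s(X,\xi)$ is integrable for each $X\ge0$.*

These are the hypotheses of Theorem 4.3 of DeMiguel and Xu (2009), without the uniform capacity limits and without the requirement that $\xi$ have a density. Our upper bounds therefore also cover their sample average approximations.

Part (ii) says that $q|p'(q,t)|$ is nondecreasing, so $p(q,t)\to-\infty$ as $q\to\infty$. Thus each scenario has its own capacity limits. Their Proposition 2.6, applied to that scenario, shows that the follower equilibrium exists, is unique, and is characterized by
$$p(Q,t)+y_jp'(Q,t)-c_j'(y_j)\le0,\quad\text{with equality if }y_j>0. \tag{2}$$

**ASSUMPTION 2.2.** *Prices before entry are nonnegative: $p_0(t)\ge0$ for all $t\in\mathcal T$.*

DeMiguel and Xu report positive prices in all the equilibria that they compute.

**DEFINITION 2.3.** A market is *concave* if every $p(\cdot,t)$ is concave. It is *additive* if $p(q,t)=\alpha_0+\alpha_1t-\beta q$ with $\alpha_1,\beta>0$. It is *linear-quadratic* if
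$$p(q,t)=\alpha(t)-\beta(t)q,\qquad c_j(y)=\delta_jy+\gamma_jy^2/2,$$
where $\delta_j,\gamma_j\ge0$, $\alpha$ is nondecreasing, and $\beta$ is positive and nonincreasing.

The ordering of scenarios in the last definition is a weak form of Assumption 3.4(ii) of DeMiguel and Xu. In a linear-quadratic market, put $w_j(t)=1/(\beta(t)+\gamma_j)$. By (2), follower $j$ supplies $w_j(\pi-\delta_j)^+$ at price $\pi$. The price therefore solves
$$\frac{\alpha}{\beta}=X+\frac{\pi}{\beta}+\sum_jw_j(\pi-\delta_j)^+. \tag{3}$$
It is concave in $X$, so $Y_s$ is automatically convex.

We call a market *regular* if it has the following properties.

- The shock has a density and bounded support.
- The equilibrium is unique before and after entry.
- Assumptions 2.1 and 2.2 hold.
- Assumptions 2.5, 3.1, 3.2, and 3.4 of DeMiguel and Xu hold before and after entry.

The last item asks for capacity limits, bounds on $p$ and its derivatives and on $Y''_{XX}$, a positive lower bound on $p_t$, and $p_{qt}\ge0$. Our examples meet these requirements for the same reasons. Their demand is smooth, $t$ ranges over a compact set, $p'$, $p''$, and $Y''_{XX}$ are bounded, $-p'$ and $p_t$ have positive lower bounds, and $p_{qt}\ge0$.

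**LEMMA 2.4.** *Let Assumption 2.1 hold, and fix a scenario.*

(i) *$Q_s$ is strictly increasing in $X$, and each follower's supply is nonincreasing in $X$.*

(ii) *$\pi_1(X)=\pi_0(X+Z(X))\le\pi_0(X)$.*

(iii) *The one-sided slopes $v_s^\pm=-\partial_X^\pm\pi_s$ satisfy*
$$0<Xv_s^-(X)\le Xv_s^+(X)\le \hat Xv_s^-(\hat X)\qquad\text{for }0<X<\hat X.$$
*Thus $\pi_s$ is concave in $\log X$. In a concave market it is also concave in $X$.*

**PROOF.** Part (i) is standard (Sherali et al. 1983), and we include the argument. Take follower equilibria $y$ and $\hat y$ for $X$ and $\hat X$, with totals $Q\le\hat Q$. The function $q\mapsto p(q)+y_jp'(q)$ is nonincreasing for $q\ge y_j$. If $\hat y_j>y_j$, then the left side of (2) is strictly smaller at $(\hat Q,\hat y_j)$ than at $(Q,y_j)$. It is then negative, which contradicts $\hat y_j>0$. Hence $\hat y\le y$ and $X\le\hat X$. This implies (i).

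For (ii), note that after entry the old followers are in equilibrium against the outside supply $X+Z(X)$.

For (iii), write
$$Xv_s^\pm=\frac{X}{Q_s}\cdot Q_s|p'(Q_s)|\cdot\partial_X^\pm Q_s .$$
Each factor is positive and nondecreasing, because $Y_s$ is nonincreasing and $Q_s$ is convex and strictly increasing. Finally, a concave decreasing function of a convex function is concave. $\square$

By monotone convergence, the slopes $b_s^\pm=-\partial^\pm P_s$ equal $\mathbb Ev_s^\pm$ at every $X>0$. An equilibrium with $X>0$ satisfies
$$P_s(X)-C_i'(x_i)\le x_ib_s^+(X)\ \text{ for all }i,\qquad P_s(X)-C_i'(x_i)\ge x_ib_s^-(X)\ \text{ if }x_i>0. \tag{4}$$
An equilibrium with $X=0$ satisfies $P_s(0)\le C_i'(0)$ for all $i$.

**LEMMA 2.5.** *Consider a concave market that satisfies Assumption 2.1. Suppose that all leaders have constant marginal cost $c$ and that $P_s$ is differentiable on $(0,\infty)$. Put*
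$$G_s(X)=X|P_s'(X)|-M(P_s(X)-c).$$
*Then there is exactly one equilibrium. For $X>0$, $G_s(X)=0$ implies $X_s=X$, and $G_s(X)>0$ implies*
$$X-G_s(X)/|P_s'(X)|\le X_s<X.$$

**PROOF.** Each leader's payoff is concave in its own supply, so the first-order conditions are sufficient. If $X_s>0$, they force $x_i=(P_s-c)/|P_s'|$ for every $i$, and hence $G_s(X_s)=0$.

The function $G_s$ is continuous and increases strictly from $-M(P_s(0)-c)$ to infinity. So $X_s$ is its unique zero if $P_s(0)>c$, and $X_s=0$ otherwise. In both cases, $G_s(X)\ge(X-X_s)|P_s'(X)|$ for $X>X_s$, because $|P_s'|$ is nondecreasing. $\square$

## 3. The Slope of the Expected Price

In this section we show that entry can raise the expected price only by making it steeper, and we bound the steepening in each scenario. Write
$$\Delta=X_0-X_1,\qquad v_0(t)=v_0^-(X_0,t),\qquad v_1(t)=v_1^+(X_1,t),\qquad b_s=\mathbb Ev_s(\xi).$$
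Using left slopes before entry and right slopes after entry removes any need for differentiability.

**LEMMA 3.1.** *Let Assumption 2.1 hold, and suppose that $P_1^*>P_0^*$. Then $0<X_1<X_0$ and $P_0^*>0$. Moreover, with*
$$\tau=\frac{X_1}{X_0},\qquad r=\frac{P_1^*}{P_0^*}-1,\qquad h=\frac{X_0b_0}{P_0^*},\qquad \bar h=\min\{1,h\},$$
*we have*
$$0<h\le M,\qquad r\le\bar h\Big(\frac{\tau b_1}{b_0}-1\Big). \tag{5}$$

**PROOF.** Since $P_1\le P_0$ and $P_0$ is decreasing, we have $X_1<X_0$. By (4), each leader with $x_i^0>0$ satisfies
$$0<x_i^0b_0\le P_0^*-C_i'(x_i^0)\le P_0^*.$$
Summing over these leaders gives $0<h\le M$. Such a leader also has $C_i'(0)<P_0^*<P_1^*$, which excludes $X_1=0$.

Some leader has $x_i^0>0$ and $x_i^1\le\tau x_i^0$, since otherwise $X_1>\tau X_0$. For this leader, (4) and the convexity of $C_i$ give
$$P_1^*\le C_i'(x_i^0)+\tau x_i^0b_1\le P_0^*+x_i^0(\tau b_1-b_0).$$
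The result follows because $x_i^0b_0/P_0^*\le\bar h$. $\square$

Write $Z(t)=Z(X_1,t)$, and split the scenarios into
$$R=\{t\in\mathcal T:Z(t)<\Delta\},\qquad S=\mathcal T\setminus R.$$
By Lemma 2.4, $p_1>p_0$ on $R$ and $p_1\le p_0$ on $S$.

**LEMMA 3.2.** *Let Assumption 2.1 hold, and suppose that $0<X_1<X_0$.*

(i) *On $R$ we have $\tau v_1\le v_0$. In a concave market, $v_1\le v_0$.*

(ii) *On $S$ we have $X_1\log(1/\tau)\,v_1\le\Gamma_Kp_1$. In a concave market, $\Delta v_1\le\Gamma_Kp_1$.*

**PROOF.** (i) Put $\hat X=X_1+Z(t)$, so that $X_1\le\hat X<X_0$. Since $Z$ is nonincreasing in $X$, we have $\pi_1(X_1+\epsilon)\ge\pi_0(\hat X+\epsilon)$ for $\epsilon\ge0$, with equality at $\epsilon=0$. Thus $v_1\le v_0^+(\hat X)$. Both claims now follow from Lemma 2.4(iii).

(ii) Put $Y=Y_1(X_1,t)\ge\Delta$, $Q=X_1+Y$, and $\sigma=p_1/|p'(Q)|$. By (2), $\sigma$ is positive and no follower supplies more than $\sigma$. The new followers together supply at least $\Delta$, so $\sigma\ge\Delta/K$.

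Let $\bar Q>Q$ be the zero of $p$. No follower produces when $X=\bar Q$, so $Q_1(\bar Q)=\bar Q$. Convexity then gives $\partial_X^+Q_1(X_1)\le(\bar Q-Q)/(\bar Q-X_1)$, that is,
$$\frac{p_1}{v_1}\ge\sigma+\frac{\sigma Y}{\bar Q-Q}. \tag{6}$$
If $p$ is concave, then $\bar Q-Q\le\sigma$. The right side of (6) is then at least $\sigma+Y\ge\Delta/\Gamma_K$.

In general, the monotonicity of $q|p'(q)|$ gives $\bar Q\le Qe^{\sigma/Q}$. Using $u/(e^u-1)\ge1-u/2$ for $u>0$, we obtain
$$\frac{p_1}{v_1}\ge Y+\sigma\Big(1-\frac{Y}{2Q}\Big)\ge Y+\frac\Delta K\Big(1-\frac{Y}{2(X_1+Y)}\Big).$$
The last expression is increasing in $Y$ for $Y\ge\Delta$. Hence
$$\frac{p_1}{v_1}\ge\Delta+\frac{\Delta(1+\tau)}{2K}\ge\frac{\Delta(1+\tau)}{2\Gamma_K}.$$
The trapezoid bound for $\int_{X_1}^{X_0}dx/x$ gives $X_1\log(1/\tau)\le\Delta(1+\tau)/2$, which completes the proof. $\square$

In a linear-quadratic market, (3) gives the slopes explicitly:
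$$\frac1{v_0}=\frac1\beta+\sum_{j\text{ old}:\ \delta_j\le p_0}w_j,\qquad \frac1{v_1}=\frac1\beta+\sum_{j\text{ old or new}:\ \delta_j<p_1}w_j. \tag{7}$$

We can now identify three situations in which entry has its usual effect. The first is the classical quasi-competitiveness of Cournot equilibrium, applied to the leaders' game.

**PROPOSITION 3.3.** *Let Assumption 2.1 hold.*

(i) *The entry of additional leaders does not raise the price in any scenario.*

(ii) *If demand is deterministic, then $P_1^*\le P_0^*$.*

(iii) *In a linear-quadratic market, if no new follower has a smaller $\delta_j$ than any old follower, then $P_1^*\le P_0^*$.*

**PROOF.** (i) Leader entry leaves the expected price function unchanged. Suppose that aggregate leader supply falls from $X_0$ to $X_1$. The proof of Lemma 3.1, applied to the original leaders, gives $X_1>0$ and $X_1b^+(X_1)>X_0b^-(X_0)$. This contradicts Lemma 2.4(iii).

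For the other parts, suppose that $P_1^*>P_0^*$, so that $\tau b_1>b_0$ by (5). In (ii), the only scenario belongs to $R$, which contradicts Lemma 3.2(i). In (iii), some new follower is active in each scenario of $S$, so all old followers are active there too. By (7), $v_1\le v_0$ on $S$. The same holds on $R$, so $b_1\le b_0$, a contradiction. $\square$

## 4. The Worst-Case Effect of Entry

### 4.1. Upper Bounds

**THEOREM 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *$P_1^*\le(1+\sqrt{\Gamma_K})P_0^*$.*

(ii) *In a concave market, $P_1^*\le(1+r_M(\Gamma_K))P_0^*$.*

(iii) *In a linear-quadratic market, $P_1^*\le(1+r_M(1/4))P_0^*$.*

**PROOF.** We may suppose that $P_1^*>P_0^*$ and use the notation of Lemma 3.1. Assumption 2.2 gives
$$\mathbb E[p_1\mathbf 1_S]\le\mathbb E[p_0\mathbf 1_S]\le P_0^*. \tag{8}$$

*Step 1. General demand.* We have $P_1^*\le P_0(X_1)$, and $P_0$ is concave in $\log X$. Hence $r\le h\log(1/\tau)$. On the other hand, (5), (8), and Lemma 3.2 give
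$$r\le\frac{\tau b_1-b_0}{b_0}\le\frac{\mathbb E[\tau v_1\mathbf 1_S]}{b_0}\le\frac{\Gamma_K}{h\log(1/\tau)}.$$
Multiplying the two bounds proves (i).

*Step 2. Concave demand.* Now $P_0$ is concave in $X$, so
$$r\le h(1-\tau). \tag{9}$$
Put $k=b_1/b_0-1>0$. We claim that, for any $\Gamma>0$,
$$r\bar hk\le\Gamma\quad\Longrightarrow\quad r\le r_M(\Gamma). \tag{10}$$
Indeed, (5) reads $r+\bar h(1-\tau)\le\tau\bar hk$. By (9) and $h\le M$, we have $\bar h(1-\tau)\ge r/M$ and $\tau\le1-r/M$. Therefore
$$r(1+1/M)\le(1-r/M)\,\Gamma/r,$$
which says that the left side of (1) is nonpositive. This proves (10).

Lemma 3.2 and (8) give $b_1-b_0\le\Gamma_KP_0^*/\Delta$, that is, $k\le\Gamma_K/(h(1-\tau))$. With (9), this yields $rk\le\Gamma_K$. Part (ii) follows from (10).

*Step 3. Linear-quadratic markets.* By (10), it suffices to prove that $r\bar hk\le1/4$. Note that $S$ is nonempty, since $k>0$.

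*Step 3.1. The scenarios in $R$ precede those in $S$.* By (3),
$$p_1+\sum_j\beta w_j(p_1-\delta_j)^+=\alpha-\beta X_1.$$
The coefficients $\beta w_j$ are nonincreasing in $t$, and the right side is nondecreasing. Thus $p_1(t)$ is nondecreasing. Each $w_j(t)$ is nondecreasing, so $Z(t)$ is nondecreasing as well.

*Step 3.2. A comparison of two scenarios.* Fix $l\in R$ and $u\in S$, so that $l<u$. Put
$$d=p_1(l)-p_0(l),\qquad m=\frac1{v_0(l)},\qquad T_u=\frac{p_1(u)}{v_1(u)},\qquad \lambda=\frac{\beta(l)}{\beta(u)}-1.$$
By Assumption 2.2, $0<d\le p_1(l)$. With sums taken over new followers only, define
$$e=\sum_{\delta_j<p_1(u)}w_j(u),\qquad f=\sum_{\delta_j<p_1(l)}w_j(l),\qquad g=\sum_{\delta_j<p_1(l)}\big(w_j(u)-w_j(l)\big).$$
Then $f+g\le e$ and $0\le g\le\lambda f$. From (7),
$$T_u\ge(m+e)p_1(u),\qquad 1/v_1(l)\ge m+f. \tag{11}$$

Subtracting the two versions of (3) in scenario $l$ gives $md\le\Delta-Z(l)$. Since $\Delta\le Z(u)$ and $\delta_j\ge0$,
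$$md\le Z(u)-Z(l)\le e\big(p_1(u)-p_1(l)\big)+g\,p_1(l)\le e\,p_1(u)-(e-g)d.$$
Thus $d(m+e-g)\le eT_u/(m+e)$. Using $4me\le(m+e)^2$, we get
$$4md\le T_u\Big(1+\frac{g}{m+e-g}\Big)\le T_u\Big(1+\frac{\lambda f}{m+f}\Big).$$

By (11), $f/(m+f)\le1-mv_1(l)$. To bound $\lambda$, we use (3), (7), and $p_0(l)\ge0$:
$$\beta(l)X_0\le\alpha(l)\le\alpha(u)\le\beta(u)(X_1+T_u).$$
Hence $\lambda\le T_u/X_0$. Combining these bounds and dividing by $m$,
$$4\big(p_1(l)-p_0(l)\big)\le T_u\Big[v_0(l)+\frac{T_u}{X_0}\big(v_0(l)-v_1(l)\big)\Big]. \tag{12}$$

*Step 3.3. Averaging.* Let $T=\inf_{u\in S}T_u$. It is positive by Lemma 3.2(ii), and (12) holds with $T$ in place of $T_u$. Put
$$\theta=T/X_0,\qquad V=\mathbb E[(v_0-v_1)\mathbf 1_R]/b_0\ge0.$$
Integrating (12) over $R$ gives $r\le h\theta(1+\theta V)/4$. On $S$ we have $v_1\le p_1/T$, so (8) gives $0<k\le1/(h\theta)-V$. Consequently,
$$r\bar hk\le\tfrac14\bar h(1+\theta V)(1-h\theta V)\le\tfrac14(1+h\theta V)(1-h\theta V)\le\tfrac14 .\qquad\square$$

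### 4.2. Sharpness

Our examples place almost all probability near two scenarios. In the low scenario no follower produces, and a cut in leader supply raises the price. In the high scenario the new followers replace the lost supply, so the price hardly moves while its slope increases.

**LEMMA 4.2.** *Fix $M,K\ge1$, $D\in(0,1)$, and $\omega>1/M$. Let $\Gamma$ be $1/4$ or $\Gamma_K$. There is a sequence of regular concave markets, with constant marginal costs and identical leaders of marginal cost $c$, in which $X_0=1$ and*
$$P_0^*\to\omega,\qquad c\to\omega-1/M,\qquad P_1(1-D)\to\omega+D,\qquad |P_1'(1-D)|\to1+\omega\Gamma/D.$$
*Consequently,*
$$G_1(1-D)\to J(D,\omega):=(1-D)(1+\omega\Gamma/D)-1-MD. \tag{13}$$
*For $\Gamma=1/4$, the markets are additive and only one new follower ever produces.*

**PROOF.** We first construct demands, for $t\in[0,1]$, and follower costs that depend on a small parameter $\epsilon>0$. With $H=\pi_0(1,1)$, they will have the following behavior as $\epsilon\to0$.

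| | $\pi_0(1,t)$ | $-\partial_X\pi_0(1,t)$ | $\pi_1(1-D,t)$ | $-\partial_X\pi_1(1-D,t)$ |
|---|---|---|---|---|
| $t=0$ | $o(1)$ | $1+o(1)$ | $D+o(1)$ | $1+o(1)$ |
| $t=1$ | $H$ | $o(H)$ | $H+o(H)$ | $H\Gamma/D+o(H)$ |

*Step 1. The case $\Gamma=1/4$.* Put $u=2D+3\epsilon$ and
$$p(q,t)=1+(u+2\epsilon)t-q.$$
There are $N=\lceil1/\epsilon\rceil$ old followers with marginal cost $u+\epsilon$. One new follower has marginal cost $D+\epsilon$. Any other new followers have costs above every possible price.

At $t=0$, no follower is active at $X=1$ or $X=1-D$, which gives the first row. At $t=1$ before entry, the price is $H=u+\epsilon+\epsilon/(N+1)$ and the slope is $1/(N+1)$. At $t=1$ after entry, only the low-cost new follower is active, the price is $u$, and the slope is $1/2$. Since $H\to2D$, the second row follows.

*Step 2. The case $\Gamma=\Gamma_K$.* There are no old followers, and all $K$ new followers have marginal cost $2$. Let
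$$p(q,t)=\alpha(t)-\beta(t)q-\frac1{\epsilon n}\log\big(1+e^{n(q-1-\epsilon)}\big).$$
Here $\beta$ is smooth and nonincreasing, with $\beta(0)=1$ and $\beta=0$ on $[1/2,1]$. The function $\alpha$ is smooth, with $\alpha'>0$ and
$$\alpha(0)=1+\epsilon,\qquad\alpha(1/2)=2,\qquad\alpha(1)=2+\frac{D+2\epsilon}{K\epsilon}.$$
This demand is concave. For fixed $\epsilon$ and $n$, it has the bounds and signs listed in §2.2.

We check that $Y_1$ is convex. For $t\le1/2$ we have $p<2$, so $Y_1=0$. For $t>1/2$, each follower supplies $y(Q)=(p(Q,t)-2)^+/|p'(Q,t)|$ when total supply is $Q$. Where $y>0$,
$$y'(Q)=-1-y(Q)\frac{p''}{p'}=-1-\frac{n\,y(Q)}{1+e^{n(Q-1-\epsilon)}}.$$
Thus $y$ is decreasing and $y'$ is increasing there. When $y$ reaches zero, $y'$ jumps from $-1$ to $0$. Hence $y$ is convex, and $X=Q-Ky(Q)$ is concave and increasing in $Q$. Its inverse $Q_1$ is therefore convex. Away from the kink, $Y_1''=Ky''/(1-Ky')^3$ is bounded.

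Now let $n\to\infty$ with $\epsilon$ fixed. The last term of $p$ tends to $-(q-1-\epsilon)^+/\epsilon$. Away from $q=1+\epsilon$, the convergence holds locally uniformly with two derivatives.

At $t=0$, the four entries of the table tend to $\epsilon$, $1$, $D+\epsilon$, and $1$. At $t=1$, the solution of $Q-Ky(Q)=1-D$ tends to $1+\epsilon+\epsilon/(K+1)$, where the followers are active. The four entries therefore tend to
$$\alpha(1),\qquad 0,\qquad \alpha(1)-\frac1{K+1},\qquad \frac1{\epsilon(K+1)}.$$
Since $\epsilon\alpha(1)\to D/K$, we obtain the table by taking $n$ sufficiently large for each $\epsilon$. We also take $n$ large enough that $p(1,0)\ge0$.

*Step 3. The distribution and the leaders.* Give the scenarios $0$ and $1$ probabilities proportional to $1$ and $\omega/H$. Change the monetary unit so that all prices and costs are multiplied by $1+\omega/H$. The expectations of the four columns then tend to
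$$\omega,\qquad 1,\qquad \omega+D,\qquad 1+\omega\Gamma/D.$$
For fixed $\epsilon$, the four functions of $t$ are bounded and are continuous at $0$ and $1$. We may therefore replace the two-point law by a positive density on $[0,1]$, close enough in the weak topology to preserve these limits.

For fixed $X$, a kink of $\pi_s(\cdot,t)$ occurs at $X$ for only finitely many $t$. In Step 1 this follows from (3), and in Step 2 a kink requires $p(X,t)=2$. Thus $P_0$ and $P_1$ are differentiable.

Finally, set $c=P_0(1)-|P_0'(1)|/M$. This is positive for small $\epsilon$ because $\omega>1/M$. By Lemma 2.5, both equilibria are unique and $X_0=1$. The price $\pi_0(1,t)$ is positive if a follower is active, and otherwise it equals $p(1,t)\ge p(1,0)\ge0$. So Assumption 2.2 holds. $\square$

**THEOREM 4.3.** *For every $M,K\ge1$, the constants in Theorem 4.1(ii) and (iii) are best possible. For every $K$, the constant in Theorem 4.1(i) is the best one that is independent of $M$. These statements remain true for regular markets with identical leaders and constant marginal costs. In part (iii), additive markets suffice.*

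**PROOF.** Let $\Gamma$ be $\Gamma_K$ or $1/4$, and put $D=r_M(\Gamma)/M$. Equation (1) is equivalent to $J(D,1/M)=0$. Hence $J(D,\omega)>0$ for every $\omega>1/M$.

By Lemmas 4.2 and 2.5, eventually $X_1<1-D$, and so
$$\liminf P_1^*/P_0^*\ge1+D/\omega.$$
Letting $\omega\downarrow1/M$ gives the ratio $1+r_M(\Gamma)$. For part (i), take $\Gamma=\Gamma_K$ and let $M\to\infty$. $\square$

### 4.3. Leader Profits

The effect of entry on the price is bounded uniformly in $M$. Its effect on profit is not.

**THEOREM 4.4.** *Consider a concave market that satisfies Assumption 2.1, with $C_i(x)=cx$ for all leaders. Their total profits $\Pi_s=X_s(P_s^*-c)$ satisfy*
$$\Pi_1\le\frac{(M+1)^2}{4M}\,\Pi_0.$$
*For each $M\ge2$, the factor is best possible, even for regular additive markets with constant marginal costs and $K=1$.*

**PROOF.** Put $W(X)=X(P_0(X)-c)$. Since $\Pi_1\le W(X_1)$, it suffices to bound $W$. If $X_0=0$, then $W\le0$. Otherwise, (4) gives
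$$X_0b_0/M\le P_0^*-c\le X_0b_0^+(X_0).$$
By the second inequality, the concave function $W$ is nonincreasing beyond $X_0$. By the first inequality and the concavity of $P_0$, for $0\le\tau\le1$,
$$W(\tau X_0)\le\Pi_0\,\tau\big(1+M(1-\tau)\big)\le\frac{(M+1)^2}{4M}\Pi_0.$$

For sharpness, use Lemma 4.2 with $\Gamma=1/4$ and $D=(M-1)/(2M)$. The function $J(D,\cdot)$ vanishes at $\omega_0=2(M-1)^2/M$, which exceeds $1/M$. For $\omega>\omega_0$, Lemma 2.5 gives
$$\liminf X_1\ge1-D-J(D,\omega),\qquad\liminf(P_1^*-c)\ge D+1/M,$$
while $\Pi_0\to1/M$. Letting $\omega\downarrow\omega_0$, the profit ratio approaches $(1-D)(1+MD)=(M+1)^2/(4M)$. $\square$

The proof bounds $\max W$, which is the profit that a cartel of leaders could earn before entry. In these examples, one new follower therefore gives the competing leaders almost all of that cartel profit.

## 5. Distributions That Exclude a Price Increase

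The examples above use two distinct demand regimes. For additive markets, we now determine exactly which distributions allow entry to harm consumers. Expected consumer surplus in such a market is $CS_s=\beta\,\mathbb E[Q_s(X_s,\xi)^2]/2$.

**THEOREM 5.1.** *Fix $M,K\ge1$ and a distribution function $F$ with a density and bounded support. Consider all additive markets, with any $N$, that have shock distribution $F$ and satisfy Assumption 2.1. The following are equivalent.*

(a) *$F$ is log-concave.*

(b) *$P_1^*\le P_0^*$ in every such market.*

(c) *$CS_1\ge CS_0$ in every such market.*

*If (a) fails, then (b) and (c) both fail in one regular market with identical leaders and constant marginal costs.*

Condition (a) concerns the distribution function. It is implied by log-concavity of the density (Bagnoli and Bergstrom 2005). The integral comparison in Step 1 is related to Jewitt's (1989) location-independent risk order.

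**PROOF.** By an affine change of the shock and a change of units, we may take $\alpha_1=\beta=1$. Let $t_-$ and $t_+$ be the endpoints of the support.

*Step 1. (a) implies (b).* Under (a), the support is $[t_-,t_+]$. Follower supplies and prices depend on $(X,t)$ only through $t-X$. Hence $Z(t)$ is nondecreasing, and $R$ is an initial segment of the support. The function $d(t)=p_1(t)-p_0(t)$ is Lipschitz.

Suppose that $\mathbb Ed>0$. We have $d'=v_1-v_0$ almost everywhere. Define
$$I(u)=\int_{t_-}^u d'(t)F(t)\,dt=F(u)d(u)-\mathbb E[d\,\mathbf 1_{\{\xi\le u\}}].$$
If $u\in R$, then $I(u)\le0$ by Lemma 3.2(i). If $u\in S$, then $d\le0$ on $[u,t_+]$. The last expectation is then at least $\mathbb Ed>0$, so again $I(u)\le0$.

The density of $\xi$ equals $\eta F$ almost everywhere, where $\eta=(\log F)'_+$ is nonnegative and nonincreasing. For $\lambda>0$, the set $\{\eta>\lambda\}$ is an interval, possibly empty, with endpoints $t_-$ and some $u_\lambda\le t_+$. By Fubini's theorem,
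$$b_1-b_0=\int_{t_-}^{t_+}d'F\eta\,dt=\int_0^\infty I(u_\lambda)\,d\lambda\le0.$$
This contradicts (5).

*Step 2. (a) implies (c).* The function $\bar q(t)=(Q_0(X_0,t)+Q_1(X_1,t))/2$ is nonnegative and nondecreasing. Let $t^*$ be the right endpoint of $R$, or $t_-$ if $R$ is empty. Then $d(t)(\bar q(t)-\bar q(t^*))\le0$ for all $t$. By Step 1,
$$CS_1-CS_0=-\mathbb E[d\,\bar q]\ge-\bar q(t^*)\,\mathbb Ed\ge0.$$

*Step 3. A consequence of the failure of (a).* Put
$$A(u)=\mathbb E(u-\xi)^+=\int_{-\infty}^uF(t)\,dt.$$
This is an increasing bijection from $(t_-,\infty)$ onto $(0,\infty)$. Let $\Psi=F\circ A^{-1}$. If $\Psi$ were concave, then $\log F$ would be locally Lipschitz on $(t_-,\infty)$, with nonincreasing right derivative $\Psi'_+(A(u))$. So $F$ would be log-concave.

If (a) fails, the continuous function $\Psi$ is therefore not midpoint concave. There are then $u_1<u<u_2$ for which $A(u)$ is the average of $A(u_1)$ and $A(u_2)$, while $F(u)$ is less than the average of $F(u_1)$ and $F(u_2)$. After a small increase in $u$,
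$$A(u)>\frac{A(u_1)+A(u_2)}2,\qquad F(u)<\frac{F(u_1)+F(u_2)}2. \tag{14}$$

*Step 4. The counterexample.* With $L$, $\delta$, and $N$ to be chosen, let
$$p(q,t)=\delta+L-u+t-q.$$
The $N$ old followers have marginal cost $\delta$. One new follower has marginal cost $\delta-(u_2-u_1)/2$, and any others have prohibitive costs. Put $\hat L=L-u+(u_1+u_2)/2$. Solving (3) gives
$$\pi_0(L,t)=\delta-(u-t)^++\frac{(t-u)^+}{N+1},$$
$$\pi_1(\hat L,t)=\delta-\frac{(u_1-t)^++(u_2-t)^+}2+\frac{(t-u_2)^+}{N+2}.$$
Both expected price functions are differentiable because $\xi$ has a density. As $N\to\infty$,
$$P_1(\hat L)-P_0(L)\to A(u)-\frac{A(u_1)+A(u_2)}2,$$
$$|P_1'(\hat L)|-|P_0'(L)|\to\frac{F(u_1)+F(u_2)}2-F(u).$$
By (14), we can fix $N$ so that both differences are positive. The two slopes and the price difference do not depend on $L$ or $\delta$. Hence, for all large $L$, we have $\hat L>0$ and
$$\hat L|P_1'(\hat L)|-L|P_0'(L)|>M\big(P_1(\hat L)-P_0(L)\big). \tag{15}$$

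Total supply in both configurations is $L+O(1)$, uniformly in $t$ and $\delta$. The change in consumer surplus between them is therefore
$$-L\big(P_1(\hat L)-P_0(L)\big)+O(1).$$
Fix $L$ so large that this is negative and (15) holds. Then fix $\delta$ so large that all follower costs, all the displayed prices, and the number $c=P_0(L)-L|P_0'(L)|/M$ are positive.

Give every leader marginal cost $c$. Then $G_0(L)=0$, and (15) says that $G_1(\hat L)>0$. By Lemma 2.5, the equilibria are unique, $X_0=L$, and $X_1<\hat L$. Lowering leader supply from $\hat L$ to $X_1$ further raises the price and lowers consumer surplus. Thus (b) and (c) both fail. $\square$

## 6. Implications for the Telecommunication Model

The experiments of DeMiguel and Xu (2009, §6) on the number of followers use identical followers and an additive truncated normal shock. Each feature alone guarantees that follower entry does not raise the expected price. For identical followers, this is Proposition 3.3(iii). For the truncated normal shock, it is Theorem 5.1, which also covers asymmetric costs and consumer surplus.

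Without these two features, the effect can reverse in a market of the same size as their base case.

**EXAMPLE 6.1.** Let $p(q,t)=t-q$, with $\xi$ uniform on $[61,63]\cup[99,101]$. Two leaders have zero cost, and two old followers have marginal cost $37$. One new follower has marginal cost $28$.

| | Before entry | After entry |
|---|---|---|
| Supply of each leader | $30$ | $28$ |
| Active followers, low demand | none | none |
| Active followers, high demand | the two old ones | the new one |
| Mean price, low demand | $2$ | $6$ |
| Mean price, high demand | $38$ | $36$ |
| Absolute slope of the expected price | $2/3$ | $3/4$ |
| Expected price | $20$ | $21$ |

Since $30\cdot\frac23=20$ and $28\cdot\frac34=21$, Lemma 2.5 shows that these are the unique equilibria. One efficient follower displaces two less efficient ones. The followers then offset less of any cut in leader supply, which makes such a cut more attractive.

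For linear-quadratic markets with two leaders and nonnegative prices before entry, Theorems 4.1 and 4.3 show that the supremum of the relative price increase is
$$r_2(1/4)=\frac{\sqrt{97}-1}{24}\approx36.9\%.$$

## 7. Conclusion

Under the existence hypotheses of the SMS model, leader entry never raises the price, whereas follower entry can. With nonnegative prices before entry, the worst-case factor is $1+\sqrt{K/(K+1)}$ in general and $3/2$ in linear-quadratic markets. For additive shocks with a density and bounded support, log-concavity of the distribution function is exactly the condition that excludes an increase.

Two refinements remain open. Our extremal linear examples use many old followers, and we have not found the best constant for fixed $N$. For demand that is not concave, we have found the best constant over all $M$, but not for each $M$ separately.
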